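\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}

\title{The Memory Needed To Precondition A Hessian With Few Outlying Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Limited memory quasi-Newton matrices use about $nr$ numbers to neutralize $r$ eigenvalues of an $n\times n$ Hessian. We ask how much memory is needed if any encoding is allowed and the stored information is used, together with Hessian-vector products, to solve quadratic problems with that Hessian. Let the Hessian be positive definite with condition number at most $K$, let all but $r$ of its eigenvalues be within a factor $\kappa$ of each other, and let $\ell$ be of order $\log(nK)$. We show that $O(r^2\ell^2)$ stored bits suffice to reach relative accuracy $\varepsilon$ with $O((\sqrt\kappa+\ell)(\ell+\log(1/\varepsilon)))$ products, using a constant number of working vectors and exact arithmetic. We then prove a lower bound for arbitrary encodings and randomized solvers. If $r\sqrt\kappa\le n$, $K\ge r^2\kappa$ and $\varepsilon\le n^{-5}$, then with $S\le r^2\kappa$ stored bits the worst-case number of products is at least of order $r\sqrt\kappa\min\{1,\log(1/\varepsilon)/\sqrt S\}$. In this range, as long as $r$ is large compared to the logarithms involved, the rate of the best rank-$r$ plus shift preconditioner therefore costs $r^2$ bits up to logarithmic factors. For square Gaussian least-squares problems and $\varepsilon\le n^{-5}$, we determine the optimal number of products for every $S\le n^2$ to within a factor $O(\sqrt{\log n})$.
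\end{abstract}

\section{Introduction}

When an objective function is defined by a large dataset, every gradient and every Hessian-vector product requires a pass over the data. It then pays to remember what earlier passes have revealed about the curvature. For a problem with $n$ variables, there is often no room for the $n^2$ entries of the Hessian, and one has to decide what to keep.

The usual answer is a scaled identity matrix plus a symmetric matrix of rank $m\ll n$. Such \emph{limited memory matrices} underlie L-BFGS and its relatives \cite{BNS}, and they take about $nm$ numbers to store. Berglund and Johansson \cite{BJ} showed how to make an optimal choice within this class. For several dissimilarity measures, a nearest limited memory matrix is obtained by keeping $m$ eigenvalues from the two ends of the spectrum and replacing the others by a mean. Their aim was to get the most out of past evaluations under a memory constraint, and this aim raises a further question. Is the nearest limited memory matrix the best thing that can be stored in the space that it occupies?

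The value of stored curvature is easiest to measure when several quadratic problems share a Hessian, as they do when a Newton-type method keeps its Hessian fixed for a number of steps. Quasi-Newton matrices were used as preconditioners for such sequences by Morales and Nocedal \cite{MN} and by Gratton, Sartenaer and Tshimanga \cite{GST}. Related techniques include deflation \cite{Saad}, deflation with a Chebyshev filtered basis \cite{GRT}, Nystr\"om preconditioning \cite{FTU} and the adaptive subspace search of Liu et al.\ \cite{Liu}. All of them remove $r$ outlying eigenvalues by keeping at least $r$ vectors of length $n$.

There are also methods that describe a subspace through the matrix itself. Smoothed aggregation \cite{VMB} obtains a coarse space by applying a polynomial in the matrix to simple vectors. Derezi\'nski, Musco and Yang \cite{DMY} save arithmetic by applying a sketched Nystr\"om preconditioner without computing its eigendecomposition. Our construction uses these ideas, along with the range finder analysis of Halko, Martinsson and Tropp \cite{HMT}, for the purpose of saving memory.

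Less is known about what cannot be done. Braverman, Hazan, Simchowitz and Woodworth \cite{BHSW} used Wishart matrices to prove that randomized methods can need a number of gradients proportional to $n$ for least-squares problems, when nothing is known about the matrix in advance. Marsden, Sharan, Sidford and Valiant \cite{MSSV} proved trade-offs between working memory and evaluations for nonsmooth convex functions. Neither result limits the help that a solver can get from a preconditioner built with full knowledge of the Hessian. We are not aware of an earlier bound of this kind that is matched by a construction over the whole range of memory sizes.

In this paper, we allow the stored object to be any string of bits. We find that the answer to the question above is negative when the solver has access to Hessian-vector products. The space of $m$ vectors is enough to remove about $\sqrt{nm}$ outlying eigenvalues. Up to logarithmic factors, and in the parameter range specified below, no encoding can remove more.

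The first part of the paper gives the construction. Let the Hessian have condition number at most $K$, and let the ratio of its extreme eigenvalues be at most $\kappa$ once $r$ outliers are set aside. Theorem~\ref{thm:upper} shows that it is enough to store a scale, two lists of $r$ coordinates and two $r\times r$ matrices, whose entries have $O(\log^2(nK))$ bits. The outliers may lie at both ends of the spectrum. If $\sqrt\kappa\ge\log(nK)$ and $\varepsilon\le1/(nK)$, the solver needs $O(\sqrt\kappa\log(1/\varepsilon))$ products in exact arithmetic. This is the usual bound for conjugate gradients with the best rank-$r$ plus shift preconditioner.

The second part gives the lower bounds. Theorem~\ref{thm:gauss} concerns square Gaussian least-squares problems and accuracies $\varepsilon\le n^{-5}$. It shows that with $S\le n^2$ stored bits, the number of products is at least of order $n\min\{1,\log(1/\varepsilon)/\sqrt S\}$, which our construction attains within a factor $O(\sqrt{\log n})$. Theorem~\ref{thm:lower} transfers the bound to Hessians with $r$ outliers when $r\sqrt\kappa\le n$ and $K\ge r^2\kappa$. It implies that $\Omega(r^2)$ bits are necessary for $O(\sqrt\kappa\log(1/\varepsilon))$ products, provided that $r$ is at least a large constant times $\log(1/\varepsilon)$.

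\section{Summaries of a Hessian}\label{sec:model}

We consider problems of the form
\begin{equation}\label{eqn:problem}
\underset{x\in\R^n}{\text{minimize}}\quad \tfrac12x^TAx-b^Tx,
\end{equation}
where $A$ is symmetric and positive definite. With $x^\star=A^{-1}b$ and $\|x\|_A^2=x^TAx$, we say that $x$ solves the problem to accuracy $\varepsilon\in(0,1)$ if $\|x-x^\star\|_A\le\varepsilon\|x^\star\|_A$. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\subsection{Hessians that are close to limited memory matrices}

Following \cite{BJ}, let $\cL_{m,n}$ be the set of symmetric $n\times n$ matrices that differ from a multiple of the identity by a matrix of rank at most $m$. For integers $1\le r<n$ and real numbers $1\le\kappa\le K$, let $\cH(n,r,\kappa,K)$ be the set of symmetric matrices $A$ such that
\[
K^{-1}I\preceq A\preceq I
\]
and at least $n-r$ eigenvalues of $A$ lie in some interval $[a,\kappa a]$. Let $\cH_0(n,r,\kappa,K)$ be the subset for which the interval can be taken to be $[1/\kappa,1]$, so that all outliers are small.

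\begin{proposition}\label{prop:class}
Let $K^{-1}I\preceq A\preceq I$. Then $A\in\cH(n,r,\kappa,K)$ if and only if $P\preceq A\preceq\kappa P$ for some $P\in\cL_{r,n}$.
\end{proposition}
\begin{proof}
If $A\in\cH(n,r,\kappa,K)$, form $P$ by replacing the eigenvalues in $[a,\kappa a]$ by $a$. Conversely, $P\preceq A\preceq\kappa P$ gives $\lambda_i(P)\le\lambda_i(A)\le\kappa\lambda_i(P)$ for the ordered eigenvalues, and $\lambda_i(P)$ takes the same value for $n-r$ indices.
\end{proof}

With this $P$ as preconditioner, the conjugate gradient method reaches accuracy $\varepsilon$ in $O(\sqrt\kappa\ln(2/\varepsilon))$ iterations. We take this count as the benchmark.

\subsection{General encodings}

A \emph{scheme} with $S$ bits and $T$ products has two parts. The \emph{encoder} sees all of $A$, but not $b$, and produces a string in $\{0,1\}^S$ that we call the \emph{summary}. The \emph{solver} receives the summary and $b$, obtains the exact products $Av$ for at most $T$ adaptively chosen vectors $v$, and returns $x$.

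Both parts know $\varepsilon$ and the parameters of the problem class. They may share a random variable that is independent of the problem and is not counted in $S$. We require them to be Borel maps defined on all inputs, and put no other limit on their computations or working memory. The definition thus covers every preconditioner that can be written down with $S$ bits, combined with every iterative method.

\subsection{What a stored limited memory matrix can do}

For later comparison, we show that the standard use of a limited memory matrix fails when there are many more outliers than stored vectors.

\begin{proposition}\label{prop:explicit}
Let $J\ge2$ be an integer with $r=J(m+1)<n$, and let $\varepsilon^2\le1/(2J)$. There is a matrix $A\in\cH_0(n,r,1,J^2)$ with the following property. For every positive definite $P\in\cL_{m,n}$, there is a $b$ for which conjugate gradients, preconditioned by $P$ and started at $0$, need at least $(J-1)/2$ iterations to reach accuracy $\varepsilon$.
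\end{proposition}
\begin{proof}
Let $A$ have $m+1$ copies of each eigenvalue $\lambda_j=\sin^2(\pi j/(2J))\ge J^{-2}$, $j=1,\dots,J$, and let its other eigenvalues equal $1$. Let $P-\alpha I$ have rank at most $m$. Its null space contains an eigenvector $u_j$ of $A$ for each $\lambda_j$, which we normalize so that $\|u_j\|_A=1$. Choose $b$ so that $x^\star=\sum_ju_j$.

Since $P^{-1}Au_j=(\lambda_j/\alpha)u_j$, the squared relative error after $T$ iterations is $J^{-1}\sum_jp(\lambda_j)^2$ for a polynomial $p$ of degree at most $T$ with $p(0)=1$. Suppose that this is at most $\varepsilon^2$ and that $T<J$. The function $\phi(\theta)=p(\sin^2(\theta/2))$ is a trigonometric polynomial of degree at most $T$. The Cauchy--Schwarz inequality for its coefficients and the discrete Parseval identity give
\[
1=\phi(0)^2\le\frac{2T+1}{2J}\sum_{j=0}^{2J-1}\phi(\pi j/J)^2
\le\frac{2T+1}{2J}(1+2J\varepsilon^2)\le\frac{2T+1}{J}.\qedhere
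\]
\end{proof}

\section{A preconditioner that stores no vectors}\label{sec:upper}

A polynomial in $A$ that is small on $[a,\kappa a]$ maps every vector almost into the span of the outlying eigenvectors. We can therefore produce vectors in this span when they are needed, and store only the coefficients that say how to combine them. The large and the small outliers are treated in separate stages. A single polynomial of degree $\sqrt\kappa$ or more would be exponentially large in its degree at the large outliers, and the coefficients would have to be stored with a matching precision.

Throughout this section, $A\in\cH(n,r,\kappa,K)$ and
\[
\ell=\lceil\log_2(16nK)\rceil.
\]

\subsection{Procedures and their error matrices}

We equip $\R^n$ with the inner product $x^TAy$. The operator norm $\|\cdot\|_A$, the adjoint $E^*=A^{-1}E^TA$ and the singular values $\sigma_1(E)\ge\sigma_2(E)\ge\cdots$ refer to this inner product in the rest of the section.

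A \emph{procedure} is a map $\Phi(x)=x-N(Ax-b)$, where $N$ does not depend on $x$ or $b$. It multiplies $x-x^\star$ by its \emph{error matrix} $E=I-NA$. We use the following rules.
\begin{enumerate}
\item A gradient step of length $\theta$ has error matrix $I-\theta A$ and costs one product. Composing procedures multiplies their error matrices.
\item The relaxed procedure $(1-\theta)x+\theta\Phi(x)$ has error matrix $I-\theta(I-E)$. Hence, if $p$ has degree $d$, real roots and $p(0)=1$, then $d$ relaxed runs of $\Phi$ give the error matrix $p(I-E)$.
\item Running $\Phi$ with $b=0$ multiplies a vector by $E$. If $E^*=E$, then running it from $0$ with $b=v$ gives a point $x$ with $v-Ax=E^Tv$.
\end{enumerate}
Each rule needs a constant number of extra vectors, and we only nest the rules to constant depth.

Lemma~\ref{lemma:cheb} in the appendix provides, for every $d\ge2$, a polynomial $p_d$ of degree $d$ with real roots and $p_d(0)=1$, such that
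\begin{equation}\label{eqn:cheb}
|p_d(t)|\le1-\tfrac23\min\{1,d^2t\}\quad(0\le t\le1),\qquad
|p_d(t)|\le(6t)^d\quad(t\ge1).
\end{equation}

\subsection{Corrections in a subspace that is not stored}

Call a matrix $\Omega\in\R^{n\times k}$, $k\le n$, \emph{suitable} for a subspace $\mathcal V$ if $\|\Omega\|_2\le1$ and $\|\Omega^Tv\|_2\ge\|v\|_2/n$ for all $v\in\mathcal V$. The first lemma is the classical maximal volume argument, see \cite{GTZ}.

\begin{lemma}\label{lemma:coordinates}
Every subspace of dimension $r$ has a suitable matrix that consists of $r$ columns of the identity matrix.
\end{lemma}
\begin{proof}
In an $n\times r$ basis matrix, select $r$ rows whose determinant has the largest absolute value, and let $\Omega^T$ pick out these coordinates. By Cramer's rule, every row is a combination of the selected rows with coefficients in $[-1,1]$. Each coordinate of a vector $v$ in the subspace is thus at most $\sqrt r\|\Omega^Tv\|_2$ in absolute value, so $\|v\|_2\le\sqrt{nr}\|\Omega^Tv\|_2$.
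\end{proof}

The next lemma is a regularized form of the range finder bound in \cite{HMT}.

\begin{lemma}\label{lemma:correction}
Let $\eta>0$, and let $M=M^*$ have at most $r$ eigenvalues of absolute value greater than $\eta$. There is a subspace $\mathcal V$ of dimension $r$ such that, for every $\Omega$ that is suitable for $\mathcal V$, the matrices
\[
Y=M\Omega,\qquad C=(Y^TAY+\eta^2I)^{-1},\qquad \Pi=YCY^TA
\]
satisfy $\|I-\Pi\|_A\le1$ and $\|(I-\Pi)M\|_A\le2^{\ell-2}\eta$.
\end{lemma}
\begin{proof}
With $\widetilde Y=A^{1/2}Y$, we have $A^{1/2}(I-\Pi)A^{-1/2}=\eta^2(\widetilde Y\widetilde Y^T+\eta^2I)^{-1}$. This proves the first inequality. Since $\eta^2s/(s^2+\eta^2)\le\eta/2$ for all $s$, it also shows that $\|(I-\Pi)Yc\|_A\le\eta\|c\|_2/2$ for all $c$.

Let the columns of $U\in\R^{n\times r}$ be eigenvectors of $M$ for its $r$ eigenvalues of largest absolute value, with $U^TAU=I$. Let $\mathcal V$ be the range of $AU$. For every $w\in\R^r$,
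\[
\|\Omega^TAUw\|_2\ge\frac{\|AUw\|_2}{n}\ge\frac{\|w\|_2}{n\sqrt K},
\]
so $U^TA\Omega$ has a right inverse of norm at most $n\sqrt K$.

Let $\|x\|_A=1$. Then $\|U^TAx\|_2\le1$, and there is a $c$ with $U^TA(x-\Omega c)=0$ and $\|c\|_2\le n\sqrt K$. The vector $x-\Omega c$ is orthogonal to the columns of $U$, which gives $\|M(x-\Omega c)\|_A\le\eta(1+\|c\|_2)$. Writing $Mx=Yc+M(x-\Omega c)$, we obtain
\[
\|(I-\Pi)Mx\|_A\le\eta\left(1+\tfrac32n\sqrt K\right)\le2^{\ell-2}\eta.\qedhere
\]
\end{proof}

To store $C$, we round its entries to the nearest multiples of a power of two $\delta$, preserving symmetry, and call the result $\widehat C$. The entries of $C$ are at most $\eta^{-2}$ in absolute value, so for $\eta,\delta\le1/2$ each takes $O(\log(1/\eta)+\log(1/\delta))$ bits. The self-adjoint matrix $\widehat\Pi=Y\widehat CY^TA$ satisfies
\begin{equation}\label{eqn:round}
\|\widehat\Pi-\Pi\|_A\le\|A^{1/2}Y\|_2^2\,\|\widehat C-C\|_2\le n\delta\|M\|_A^2.
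\end{equation}
The \emph{correction step}
\begin{equation}\label{eqn:step}
x\mapsto x-M\Omega\,\widehat C\,\Omega^TM^T(Ax-b)
\end{equation}
has error matrix $I-\widehat\Pi$. It takes one product each with $A$, $M^T$ and $M$, and never forms $Y$.

Without regularization and rounding, and with $Y$ of full column rank, applying \eqref{eqn:step} before and after a procedure amounts to the block BFGS update of $N$ with the columns of $Y$ as steps, as in \cite{GST}. Here those steps are recomputed at each use.

\subsection{Removing the outliers at both ends}

\begin{theorem}\label{thm:upper}
There is a deterministic scheme that solves \eqref{eqn:problem} to accuracy $\varepsilon$, for every $A\in\cH(n,r,\kappa,K)$ and every $b$, with
\[
S=O(r^2\ell^2),\qquad T=O\big((\sqrt\kappa+\ell)(\ell+\ln(1/\varepsilon))\big).
\]
For $\cH_0(n,r,\kappa,K)$, there is one with
\[
S=O(r^2\ell),\qquad T=O\big(\sqrt\kappa\,(\ell+\ln(1/\varepsilon))\big).
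\]
In both cases, the summary does not depend on $\varepsilon$, and the solver works in exact arithmetic on a constant number of vectors of length $n$.
\end{theorem}
\begin{proof}
Let $[a,\kappa a]$ contain $n-r$ eigenvalues of $A$. Let $\beta$ be the power of two with $2\min\{\kappa a,1\}\le\beta<4\min\{\kappa a,1\}$, and put $\bar A=A/\beta$. Since $2/K\le\beta<4$, all eigenvalues of $\bar A$ lie in $[1/(4K),K]$. All but $r$ of them lie in $[1/(4\kappa),1/2]$.

\emph{The large outliers.} Apply Lemma~\ref{lemma:correction} with
\[
M_1=\bar A^{5\ell},\qquad\eta_1=2^{-5\ell},
\]
taking $\Omega_1$ from Lemma~\ref{lemma:coordinates}, and denote the resulting matrices by $C_1$ and $\Pi_1$. Write $p_\ell(\bar A)=F_-+F_+$, where $F_-$ is the part belonging to the eigenvalues of $\bar A$ that are at most $1$, and $F_+$ is the rest. By \eqref{eqn:cheb}, $\|M_1^{-1}F_+\|_A\le6^\ell$. Hence
\[
\|(I-\Pi_1)F_+\|_A\le2^{\ell-2}\,2^{-5\ell}\,6^\ell\le2^{-\ell-2}.
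\]
We have $\|M_1\|_A\le K^{5\ell}$ and $\|p_\ell(\bar A)\|_A\le(6K)^\ell$. By \eqref{eqn:round}, $O(\ell^2)$ bits per entry of $\widehat C_1$ are therefore enough to ensure that $\|(\widehat\Pi_1-\Pi_1)p_\ell(\bar A)\|_A\le2^{-\ell-2}$. The matrix $F=(I-\widehat\Pi_1)p_\ell(\bar A)$ is then within $2^{-\ell-1}\le1/(32K)$ of $(I-\Pi_1)F_-$. As $\|I-\Pi_1\|_A\le1$, it follows that
\[
\sigma_i(F)\le\sigma_i(F_-)+\frac1{32K}\qquad\text{for all }i.
\]

Let $\gamma=\min\{1,\ell^2/(4\kappa)\}$, and note that $\gamma\ge1/K$. By \eqref{eqn:cheb}, $\sigma_1(F_-)\le1-2/(3K)$ and $\sigma_{r+1}(F_-)\le1-2\gamma/3$. Thus $\sigma_1(F)\le1$ and $\sigma_{r+1}(F)\le1-\gamma/2$. The self-adjoint matrix
\[
B=I-FF^*=I-(I-\widehat\Pi_1)\,p_\ell(\bar A)^2\,(I-\widehat\Pi_1)
\]
consequently has its spectrum in $[0,1]$, and all but $r$ of its eigenvalues are at least $\gamma/2$. Moreover, $I-B$ is the error matrix of a procedure made of two correction steps and $2\ell$ gradient steps, which costs $O(\ell)$ products.

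\emph{The small outliers.} Let $d=2+\lceil3\sqrt\kappa/\ell\rceil$, so that $d^{-2}\le\gamma/2$, and put
\[
M_2=p_d(B)^{2\ell},\qquad\eta_2=2^{-2\ell}.
\]
By \eqref{eqn:cheb}, $\|M_2\|_A\le1$, and all but $r$ eigenvalues of $M_2$ are at most $3^{-2\ell}\le\eta_2$ in absolute value. Apply Lemmas~\ref{lemma:coordinates} and~\ref{lemma:correction} again to get $\Omega_2$, $C_2$ and $\Pi_2$, with $\|(I-\Pi_2)M_2\|_A\le2^{-\ell-2}$. By \eqref{eqn:round}, $O(\ell)$ bits per entry of $\widehat C_2$ ensure that
\begin{equation}\label{eqn:cycle}
\|E\|_A\le2^{-\ell},\qquad\text{where }E=(I-\widehat\Pi_2)M_2.
\end{equation}

\emph{The cost.} The summary consists of the exponent of $\beta$, the coordinates that define $\Omega_1$ and $\Omega_2$, and the $r\times r$ matrices $\widehat C_1$ and $\widehat C_2$. This is $O(r^2\ell^2)$ bits. By rules 2 and 3, running the procedure with error matrix $M_2$, or multiplying by $M_2$ or $M_2^T$, costs $O(d\ell^2)=O(\ell(\sqrt\kappa+\ell))$ products. The same bound then holds for the procedure with error matrix $E$. The solver starts at $0$ and runs this procedure $\lceil\log_2(1/\varepsilon)/\ell\rceil$ times, which proves the first claim.

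For $A\in\cH_0(n,r,\kappa,K)$, omit the first stage and use $B=A$ and $d=1+\lceil\sqrt\kappa\rceil$ in the second. Only $\Omega_2$ and $\widehat C_2$ are stored, and the procedure with error matrix $E$ costs $O(\ell\sqrt\kappa)$ products.
\end{proof}

To compare the two ways of using the same space, let $1\le m\le n/5$, $J=\lfloor\sqrt{n/m}\rfloor$ and $\varepsilon=1/n$ in Proposition~\ref{prop:explicit}. With any preconditioner in $\cL_{m,n}$, even one stored exactly, conjugate gradients need $\Omega(\sqrt{n/m})$ iterations in the worst case. For the same Hessian, Theorem~\ref{thm:upper} gives a summary of $O(nm\log n)$ bits with which $O(\log n)$ products suffice.

\subsection{A note about computing the summary}

The model gives the encoder unlimited memory, but our construction can do without it. The next result shows this, and also applies the summary to objective functions that are not quadratic.

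\begin{corollary}\label{cor:nonlinear}
Let $f$ be twice continuously differentiable with $A=\nabla^2f(x_0)\in\cH(n,r,\kappa,K)$, and let $\omega^{-1}A\preceq\nabla^2f(x)\preceq\omega A$ for all $x$. Assume that $r$, $\kappa$, $K$, $\omega$ and the interval $[a,\kappa a]$ are known. For some $k=O((r+\ln n)\ln(2r))$, there is a randomized method that stores a constant number of vectors and $O(k^2)$ further numbers, and has the following costs in exact arithmetic. Its setup takes $O(k\ell(\sqrt\kappa+\ell))$ products with $A$. With probability at least $0.9$, it then reduces $f-\min f$ by a factor $\varepsilon$ in $O(\omega\ln(2/\varepsilon))$ iterations, each of which takes one gradient and $O(\ell(\sqrt\kappa+\ell))$ products with $A$.
\end{corollary}
\begin{proof}
Let $n'$ be the power of two in $[n,2n)$, let $j=\max\{r,60\}$, and let $k$ be the least integer that satisfies the lower bound in Theorem~\ref{thm:srht} of the appendix. If $k\ge n$, use $\Omega=I$. Otherwise, let $\Omega$ consist of the first $n$ rows of the matrix $\Theta^T$ in that theorem. It is described by $n'$ signs and $k$ indices. Padding vectors with zeros and enlarging a subspace to dimension $j$ shows that $\Omega$ is suitable for any fixed subspace of dimension $r$ with probability at least $0.95$.

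Use independent matrices of this kind in the two stages of the proof of Theorem~\ref{thm:upper}. In each stage, $\Omega^TM^TAM\Omega$ can be computed one column at a time, which gives the stated setup cost and memory.

Suppose that both matrices are suitable. The matrix $EE^*$, with $E$ as in \eqref{eqn:cycle}, is the error matrix $I-HA$ of a procedure. Running that procedure from $0$ computes $Hb$. Since $EE^*$ is self-adjoint with spectrum in $[0,1/2]$, $H$ is symmetric and $A\preceq H^{-1}\preceq2A$. Thus $(2\omega)^{-1}H^{-1}\preceq\nabla^2f\preceq\omega H^{-1}$. Nesterov's method \cite{Nesterov} in the inner product defined by $H^{-1}$ needs one gradient and one multiplication by $H$ per iteration, and the relevant condition number is $2\omega^2$.
\end{proof}

For example, if $P\preceq\nabla^2f(x)\preceq\kappa P$ everywhere for an unknown $P\in\cL_{r,n}$, then one can take $\omega=\kappa$.

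\section{Lower bounds for arbitrary summaries}\label{sec:lower}

We now show that a much shorter summary cannot have the same effect. A summary that works for one random right-hand side also works for $g$ of them with probability at least $2^{-g}$. A solver without a summary can guess it, at the price of a factor $2^{-S}$ in its success probability. This reduction is known from the study of algorithms with advice, see e.g.\ \cite{CGLQ}. The main task is to show that solving $g$ problems without a summary is far less likely than $2^{-g}$.

\subsection{Finding directions of low curvature}

A Wishart matrix of order $n$ with $d$ degrees of freedom is a matrix $W=\Gamma\Gamma^T$, where $\Gamma\in\R^{n\times d}$ has independent standard normal entries. It is singular if $d<n$. Consider a deterministic algorithm that chooses orthonormal vectors $v_1,\dots,v_q$, where $v_t$ may depend on $Wv_1,\dots,Wv_{t-1}$, and let $V=[v_1\ \cdots\ v_q]$. The following adaptive form of the Bartlett decomposition rests on the same conditioning argument as the lower bound in \cite{BHSW}.

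\begin{lemma}\label{lemma:bartlett}
Let $q\le\min\{n,d\}$. Then $V^TWV$ is a function of independent random variables $\xi_t\sim\chi^2_{d-t+1}$ and $w_t\sim N(0,I_{n-t})$, $t=1,\dots,q$. The function depends on the algorithm, but not on $d$. The leading principal minor of order $t$ of $V^TWV$ equals $\xi_1\cdots\xi_t$.
\end{lemma}
\begin{proof}
We show by induction that before product number $t$,
\[
W=\sum_{s<t}l_sl_s^T+W_t,
\]
where the vectors $l_s$ and $v_1,\dots,v_t$ are determined by $(\xi_s,w_s)_{s<t}$. Conditionally on these variables, $W_t$ vanishes on $v_1,\dots,v_{t-1}$ and is a Wishart matrix with $d-t+1$ degrees of freedom on their orthogonal complement. This is clear for $t=1$.

Extend $v_t$ by a fixed rule to an orthonormal basis of that complement. By rotational invariance, $W_t$ is represented in this basis by $\Gamma\Gamma^T$ with $\Gamma$ standard normal. Let $y^T$ be the first row of $\Gamma$, let $\Gamma'$ contain the other rows, and set
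\[
\xi_t=\|y\|_2^2,\qquad w_t=\frac{\Gamma'y}{\|y\|_2},\qquad
l_t=\begin{bmatrix}\sqrt{\xi_t}\\ w_t\end{bmatrix}.
\]
Then $W_{t+1}=W_t-l_tl_t^T=\diag\big(0,\Gamma'(I-yy^T/\xi_t)\Gamma'^T\big)$. Given $y$, the vector $w_t$ is standard normal, and the last block of $W_{t+1}$ is an independent Wishart matrix with $d-t$ degrees of freedom. These distributions do not depend on $y$. Finally, $Wv_t=\sum_{s\le t}l_sl_s^Tv_t$ is determined by $(\xi_s,w_s)_{s\le t}$, which completes the induction.

The matrix $V^T[l_1\ \cdots\ l_q]$ is lower triangular with diagonal entries $\sqrt{\xi_t}$, and it is the Cholesky factor of $V^TWV$.
\end{proof}

Changing $d$ thus changes what the algorithm sees only through $q$ chi-squared variables. This lets us compare a singular matrix with one that has many more degrees of freedom, and that is very unlikely to have any small eigenvalues to be found.

\begin{lemma}\label{lemma:null}
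Let $g\ge1$ be an integer, let $h$ be a multiple of $8$ with $2g\le h\le n/4$, and let $g\le q\le n/4$. If $W$ has $n-g$ degrees of freedom and $\delta>0$, then
\[
\mathbb P\big(V^TWV\text{ has at least $g$ eigenvalues in }[0,\delta]\big)
\le\exp\left(\frac{2qh^2}{n}\right)(\delta n^2)^{gh/16}.
\]
\end{lemma}
\begin{proof}
Call the event $\mathcal E$. Let $\mathbb P'$ and $\mathbb E'$ refer to running the same algorithm on a Wishart matrix with $n-g+h$ degrees of freedom.

We first bound $\mathbb P'(\mathcal E)$. On $\mathcal E$, Cauchy's interlacing theorem shows that $W$ has $g$ eigenvalues in $[0,\delta]$. The sum of the principal minors of order $g$ of $W^{-1}$ is then at least $\delta^{-g}$, so one of them is at least $(\delta n)^{-g}$. The reciprocal of such a minor is $\det W$ divided by the complementary principal minor of $W$. For a fixed index set, Lemma~\ref{lemma:bartlett} with coordinate vectors shows that this ratio is a product of independent chi-squared variables with $h,h-1,\dots,h-g+1$ degrees of freedom. For $s=h/8$ and $\nu>h/2$,
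\[
\mathbb E(\chi^2_\nu)^{-s}=\frac1{(\nu-2)(\nu-4)\cdots(\nu-2s)}\le1.
\]
Markov's inequality and a union bound over the at most $n^g$ index sets give
\begin{equation}\label{eqn:alternative}
\mathbb P'(\mathcal E)\le n^g(\delta n)^{gh/8}\le(\delta n^2)^{gh/8}.
\end{equation}

Next, let $f_\nu$ be the density of $\chi^2_\nu$ and put $\nu_t=n-g-t+1$. By Lemma~\ref{lemma:bartlett}, $\mathcal E$ is the same event in the variables $(\xi_t,w_t)_{t\le q}$ under both distributions, and their likelihood ratio is $L=\prod_{t\le q}f_{\nu_t}(\xi_t)/f_{\nu_t+h}(\xi_t)$. Direct integration gives, in terms of the gamma function,
\[
\int_0^\infty\frac{f_\nu(x)^2}{f_{\nu+h}(x)}\,dx
=\frac{\Gamma((\nu-h)/2)\,\Gamma((\nu+h)/2)}{\Gamma(\nu/2)^2}.
\]
The logarithm of this ratio is a second difference of $\ln\Gamma$ with step $h/2$. For $\nu=\nu_t$, all arguments are at least $n/8\ge1$, and there $(\ln\Gamma)''(x)\le2/x\le16/n$. Each integral is therefore at most $\exp(4h^2/n)$, and $\mathbb E'L^2\le\exp(4qh^2/n)$. The Cauchy--Schwarz inequality gives $\mathbb P(\mathcal E)\le(\mathbb E'L^2)^{1/2}\,\mathbb P'(\mathcal E)^{1/2}$, and \eqref{eqn:alternative} completes the proof.
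\end{proof}

\subsection{Randomly generated least-squares problems}

Let $G\in\R^{n\times n}$ and $z\in\R^n$ have independent standard normal entries. The \emph{Gaussian least-squares problem} is to minimize $\|G^Tx-z\|_2$. It is the case $A=GG^T$, $b=Gz$ of \eqref{eqn:problem}, and accuracy $\varepsilon$ means that $\|G^Tx-z\|_2\le\varepsilon\|z\|_2$.

\begin{theorem}\label{thm:gauss}
Let $n\ge512$ and $0<\varepsilon\le n^{-5}$. Suppose that a scheme with $S$ bits and $T$ products solves the Gaussian least-squares problem to accuracy $\varepsilon$ with probability at least $1/2$. Then either $T+1>n/256$, or
\begin{equation}\label{eqn:tradeoff}
S\ge2^{-22}n^2\min\{\rho,\rho^2\},\qquad\text{where }\rho=\frac{\ln(1/\varepsilon)}{T+1}.
\end{equation}
\end{theorem}
\begin{proof}
By fixing the shared random variable at a favorable value, we may assume that the scheme is deterministic. Write $\tau=T+1$, $\Lambda=\ln(1/\varepsilon)>31$ and $u=\min\{1,\rho\}$, and assume that $\tau\le n/256$. Set
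\[
g=\left\lfloor\frac{n}{256\tau}\right\rfloor,\qquad
h=8\left\lfloor\frac{nu}{512}\right\rfloor,\qquad q=g\tau.
\]
Since $nu\ge\min\{n,256\Lambda\}\ge512$, both floors are at least $1$, and
\begin{equation}\label{eqn:parameters}
g\ge\frac n{512\tau},\qquad\frac{nu}{128}\le h\le\frac{nu}{64}.
\end{equation}
As $u\tau\ge1$, we also have $2g\le h$, so $g$, $h$ and $q$ satisfy the conditions of Lemma~\ref{lemma:null}.

\emph{Several right-hand sides.} Let $Z=[z_1\ \cdots\ z_g]$ be standard normal and independent of $G$. Run the solver on each $b_i=Gz_i$ with the summary of $A$, and collect the outputs in $X=[x_1\ \cdots\ x_g]$. Given $G$, the runs are independent and identically distributed. By Jensen's inequality, they all succeed with probability at least $2^{-g}$. By Theorem~\ref{thm:gaussian}(a) and $g\le n/256$, the inequalities
\begin{equation}\label{eqn:typical}
\|G\|_2\le3\sqrt n,\qquad\sigma_{\min}(Z)\ge\sqrt n/2,\qquad\|Z\|_2\le2\sqrt n
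\end{equation}
hold except with probability $3e^{-0.08n}\le2^{-g-1}$. Let $\mathcal G$ be the event that all runs succeed and \eqref{eqn:typical} holds. Then $\mathbb P(\mathcal G)\ge2^{-g-1}$.

\emph{The solutions nearly span a null space.} Let $Q$ and $Q_\perp$ be orthonormal bases, chosen as functions of $Z$, for the range of $Z$ and its orthogonal complement. Then
\begin{equation}\label{eqn:split}
A=(GQ)(GQ)^T+W,\qquad W=(GQ_\perp)(GQ_\perp)^T.
\end{equation}
Here $W$ is a Wishart matrix with $n-g$ degrees of freedom that is independent of $(Z,GQ)$.

On $\mathcal G$, the residual $R=G^TX-Z$ satisfies $\|R\|_2\le\varepsilon\|Z\|_F\le2\varepsilon\sqrt{gn}\le\varepsilon n/8$. For every $c\in\R^g$, we get
\[
3\sqrt n\,\|Xc\|_2\ge\|G^TXc\|_2\ge\left(\frac{\sqrt n}2-\frac{\varepsilon n}8\right)\|c\|_2\ge\frac{\sqrt n}3\|c\|_2.
\]
In particular, $X$ has rank $g$. Since $Q_\perp^TZ=0$,
\begin{equation}\label{eqn:flat}
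(Xc)^TW(Xc)=\|Q_\perp^TRc\|_2^2\le\frac{81\varepsilon^2n^2}{64}\|Xc\|_2^2\le\frac{\varepsilon}{n^2}\|Xc\|_2^2.
\end{equation}

\emph{Guessing the summary.} Condition on $(Z,GQ)$, which determines $b_1,\dots,b_g$. For each string in $\{0,1\}^S$, consider the algorithm that runs the solver with this string on every $b_i$, and then multiplies each output by $A$. It makes at most $q$ products with $A$, and by \eqref{eqn:split} each can be computed from one product with $W$. After orthonormalizing its vectors as they arise and adding more if necessary, we get a deterministic algorithm that multiplies $W$ by the columns of an orthonormal matrix $V\in\R^{n\times q}$, whose range contains the outputs.

On $\mathcal G$, inequality \eqref{eqn:flat} shows that for the correct string, $V^TWV$ has $g$ eigenvalues in $[0,\varepsilon/n^2]$. A union bound over the strings and Lemma~\ref{lemma:null} give
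\[
2^{-g-1}\le2^S\exp\left(\frac{2g\tau h^2}{n}-\frac{gh\Lambda}{16}\right)\le2^S\exp\left(-\frac{gh\Lambda}{32}\right),
\]
where we used that $2\tau h/n\le\tau u/32\le\Lambda/32$. Hence $S+g+1\ge gh\Lambda/32$. Since $h\ge8$ and $\Lambda>31$, we have $g+1\le gh\Lambda/64$. It follows that $S\ge gh\Lambda/64$, and \eqref{eqn:parameters} turns this into \eqref{eqn:tradeoff}.
\end{proof}

Together with Theorem~\ref{thm:upper}, this describes the value of memory for the Gaussian problem, from a single bit up to $n^2$ bits.

\begin{corollary}\label{cor:gauss}
Let $n\ge512$, $0<\varepsilon\le n^{-5}$ and $1\le S\le n^2$. Let $T^\star$ be the least number of products with which an $S$-bit scheme solves the Gaussian least-squares problem to accuracy $\varepsilon$ with probability at least $1/2$. There are absolute constants $c,C>0$ such that
\[
c\,n\min\left\{1,\frac{\ln(1/\varepsilon)}{\sqrt S}\right\}\le T^\star+1\le
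C\,n\min\left\{1,\frac{\ln(1/\varepsilon)\sqrt{\ln n}}{\sqrt S}\right\}.
\]
\end{corollary}
\begin{proof}
For $S\le n^2$, inequality \eqref{eqn:tradeoff} implies $\rho\le2^{22}\sqrt S/n$, which gives the lower bound.

By Lemma~\ref{lemma:spectrum}, for each $1\le r<n$, the matrix $GG^T/(9n)$ belongs to $\cH_0(n,r,(1000n/r)^2,(1000n)^2)$ with probability at least $0.97$. For this class, Theorem~\ref{thm:upper} uses $O(r^2\ln n)$ bits and $O((n/r)\ln(1/\varepsilon))$ products. If $S$ exceeds a sufficiently large constant times $\ln n$, choose $r$ of order $\sqrt{S/\ln n}$. In all cases, $n$ products suffice to recover $A$. These two bounds give the upper bound.
\end{proof}

With $S=nm$ bits, the optimal number of products is thus $\sqrt{n/m}$, up to factors that are logarithmic in $n$ and $1/\varepsilon$.

\subsection{Hessians with few outlying eigenvalues}

\begin{theorem}\label{thm:lower}
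There is an absolute constant $c\in(0,1)$ for which the following holds. Let
\[
r\sqrt\kappa\le n,\qquad K\ge r^2\kappa,\qquad0<\varepsilon\le n^{-5},\qquad1\le S\le r^2\kappa.
\]
Suppose that a scheme with $S$ bits and $T$ products solves \eqref{eqn:problem} to accuracy $\varepsilon$ with probability at least $2/3$, for every $A\in\cH_0(n,r,\kappa,K)$ and every $b$. Then
\[
T+1\ge c\,r\sqrt\kappa\,\min\left\{1,\frac{\ln(1/\varepsilon)}{\sqrt S}\right\}.
\]
\end{theorem}
\begin{proof}
Let $n_0=\lfloor r\sqrt\kappa/1000\rfloor$. If $n_0<512$, the claim holds for a small enough $c$. Otherwise, draw a Gaussian least-squares problem $(G,z)$ with $n_0$ variables and set
\[
A=\diag\left(\frac{GG^T}{9n_0},\,I_{n-n_0}\right),\qquad
b=\frac1{9n_0}\begin{bmatrix}Gz\\0\end{bmatrix}.
\]
Apply Lemma~\ref{lemma:spectrum} with $j=\min\{r,n_0-1\}$. With probability at least $0.97$, it gives $K^{-1}I\preceq A\preceq I$. If $r<n_0$, it also shows that the $r$th smallest eigenvalue of $A$ is at least $(r/(1000n_0))^2\ge1/\kappa$. If $r\ge n_0$, all but $r$ eigenvalues equal $1$. In both cases, $A\in\cH_0(n,r,\kappa,K)$.

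A product with $A$ takes one product with $GG^T$, and the first $n_0$ coordinates of a solution with accuracy $\varepsilon$ solve the Gaussian problem to that accuracy. We thus have a scheme for the Gaussian problem with success probability at least $0.97\cdot2/3>1/2$. By Theorem~\ref{thm:gauss}, either $T+1>n_0/256$ or $\min\{\rho,\rho^2\}\le2^{22}S/n_0^2$. Since $S=O(n_0^2)$, the second alternative gives $\rho=O(\sqrt S/n_0)$. The claim follows because $n_0\ge r\sqrt\kappa/2000$.
\end{proof}

The bound holds all the more for the larger class $\cH(n,r,\kappa,K)$. To read it as a memory requirement, keep the first three assumptions and suppose that a scheme with $S\ge1$ comes within a factor $t\ge1$ of the benchmark, in the sense that $T+1\le t\sqrt\kappa\ln(1/\varepsilon)$. If $t\ln(1/\varepsilon)<cr$, then
\[
S\ge(cr/t)^2.
\]
Conversely, if $\sqrt\kappa$ and $\ln(1/\varepsilon)$ are at least of order $\ell$, Theorem~\ref{thm:upper} achieves $t=O(1)$ with $S=O(r^2\ell^2)$. Without these two conditions, it achieves $t=O(\ell^2)$.

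\subsection{Limitations of scope}

The summary is rounded to finitely many bits, but the solver's arithmetic is exact. The polynomials in the first stage take large values at the large outliers, so a floating-point implementation would need a separate analysis. The summary is also of no use without products with the Hessian that it was built from, whereas a stored limited memory matrix can be applied on its own.

The lower bounds concern information that is stored before the right-hand side is known. They do not bound the total cost of a single nonlinear minimization. Theorem~\ref{thm:lower} leaves open the range $r\sqrt\kappa>n$, as well as the case where $\kappa$ is large and all outliers lie above the other eigenvalues.

\section{Conclusions and further work}

We have treated the choice of a limited memory Hessian approximation as a choice among all possible encodings. For quadratic problems with access to Hessian-vector products, the effect of the best rank-$r$ plus shift preconditioner can be obtained, up to logarithmic factors, from two $r\times r$ matrices and a few indices. In the range covered by Theorem~\ref{thm:lower}, and for $r$ large compared to the logarithms involved, no encoding improves on this by more than logarithmic factors. In this sense, $S$ bits of memory are worth about $\sqrt S$ eigenvalues, while explicit eigenvectors provide about $S/n$.

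Several questions remain. It would be useful to find a form of the construction that is stable in standard floating-point arithmetic, and to build the summary from the products that earlier solves have already made. For functions whose Hessians all lie between $P$ and $\kappa P$ with $P\in\cL_{r,n}$, the cost in Corollary~\ref{cor:nonlinear} grows as $\kappa^{3/2}$, while $\sqrt\kappa$ is possible when $P$ is known and stored. We do not know whether the better rate can be reached with memory of order $n+r^2$, or whether a varying Hessian makes it necessary to store vectors.

\appendix

\section{Appendix}

\subsection{Results on Chebyshev polynomials}

Let $T_d$ be the Chebyshev polynomial of the first kind of degree $d$.

\begin{lemma}\label{lemma:cheb}
For $d\ge2$, the polynomial
\[
p_d(t)=T_d\left(\frac{d^2+1-2d^2t}{d^2-1}\right)\Big/\,T_d\left(\frac{d^2+1}{d^2-1}\right)
\]
has real roots and satisfies $p_d(0)=1$ and \eqref{eqn:cheb}.
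\end{lemma}
\begin{proof}
Only \eqref{eqn:cheb} needs an argument. On $[1,\infty)$, $T_d$ is positive and convex, with $T_d(1)=1$ and $T_d'(1)=d^2$. The denominator is therefore at least $3$. For $t\in[d^{-2},1]$, the argument in the numerator lies in $[-1,1]$, so $|p_d(t)|\le1/3$. On $[0,d^{-2}]$, $p_d$ is positive and convex, so it lies below $1-\frac23d^2t$. For $t\ge1$, the argument has absolute value between $1$ and $8t/3$, and $|T_d(x)|\le(2|x|)^d$ for $|x|\ge1$.
\end{proof}

\subsection{Results on random matrices}

All singular values below are the usual Euclidean ones.

\begin{theorem}[{\cite[Theorem II.13]{DS}; \cite{CD} and \cite[Proposition A.3]{HMT}}]\label{thm:gaussian}
Let $\Gamma\in\R^{n\times k}$, $k\le n$, have independent standard normal entries.
\begin{itemize}
\item[(a)] For $t>0$, each of the events $\|\Gamma\|_2\ge\sqrt n+\sqrt k+t$ and $\sigma_{\min}(\Gamma)\le\sqrt n-\sqrt k-t$ has probability at most $e^{-t^2/2}$.
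\item[(b)] For $k\ge2$, $j=n-k+1$ and $t>0$, the event $\sigma_{\min}(\Gamma)\le tj/(e\sqrt n)$ has probability at most $t^j$.
\end{itemize}
\end{theorem}

\begin{lemma}\label{lemma:spectrum}
Let $n\ge512$ and $1\le j<n$, and let $G\in\R^{n\times n}$ have independent standard normal entries. With probability at least $0.97$, the eigenvalues of $GG^T/(9n)$ lie in $[(1000n)^{-2},1]$, and the $j$th smallest is at least $(j/(1000n))^2$.
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:gaussian}(a), $\|G\|_2\le3\sqrt n$ except with probability $e^{-n/2}$. Let $\Gamma$ consist of the first $n-j+1$ columns of $G^T$. By interlacing, the $j$th smallest eigenvalue of $GG^T$ is at least $\sigma_{\min}(\Gamma)^2$. Apply Theorem~\ref{thm:gaussian}(b) with $t=1/100$, once for the given $j$ and once for $j=1$, and use that $300e<1000$.
\end{proof}

\begin{theorem}[{\cite[Theorem 3.1]{Tropp}}]\label{thm:srht}
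Let $n'$ be a power of two, let $U\in\R^{n'\times j}$ have orthonormal columns, and let
\[
4\left(\sqrt j+\sqrt{8\ln(jn')}\right)^2\ln j\le k\le n'.
\]
Form $\Theta\in\R^{k\times n'}$ by multiplying the columns of the orthogonal Walsh--Hadamard matrix by independent uniform signs, and selecting $k$ rows uniformly without replacement. Then $\sigma_{\min}(\Theta U)\ge\sqrt{k/(6n')}$ with probability at least $1-3/j$.
\end{theorem}

\end{document}
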